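\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage{enumitem,microtype}
\usepackage{tikz}
\usetikzlibrary{arrows.meta}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\setlist{topsep=4pt,itemsep=3pt,parsep=0pt,leftmargin=*}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Lf}{\mathcal L}
\newcommand{\Dp}{\mathcal D}
\newcommand{\old}{\xrightarrow{\mathrm{old}}}
\newcommand{\new}{\xrightarrow{\mathrm{new}}}
\newcommand{\lk}[1]{\langle #1\rangle}

\title{Two-Round Loop-Free Updates Are Hard with Five Leaves,\\
and Hard to Tell from $h$ Rounds at Depth $h\ge3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
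A controller replaces one routing tree by another in asynchronous rounds
and must avoid transient loops. Foerster recently proved that two rounds
are NP-hard to tell from three under strong loop freedom. We strengthen
this theorem in two ways, both tight. First, for every fixed $h\ge3$, it is
NP-hard to tell whether the optimum under strong loop freedom is two or $h$,
even if one tree has depth at most $h$. Updating that tree level by level
always takes at most $h$ rounds. Second, we classify two-round feasibility
when each tree is restricted by its number of leaves or by its depth. The
problem is polynomial if one tree has one leaf or depth at most two, if both
have at most two leaves, or if both have depth at most three. It is
NP-complete for every other pair of bounds. The classification also holds
for relaxed loop freedom with one ingress, provided at least one bound is on
leaves. In particular, both variants are NP-complete for trees with two and
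three leaves in a network of maximum degree three.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the migration from an old routing tree to a new one with the
same destination. Every router changes its next hop once. A controller
groups these changes into rounds, and has no influence on their order
within a round. \emph{Strong} loop freedom asks that no intermediate
forwarding state contain a cycle. \emph{Relaxed} loop freedom asks this
only for the part reachable from a given ingress~\cite{LudwigMS15}. If one
of the trees has depth $h$, then $h$ rounds are enough, one for each level.
Can a controller do better when a two-round schedule exists, and for which
trees can it find that schedule?

For two source--destination paths, the two-round problem has a
polynomial-time algorithm~\cite{FoersterLMS18,LudwigMS15}. For trees,
hardness was first shown for three rounds~\cite{FoersterW16}.
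Foerster~\cite[Theorem~1.1]{Foerster26} then proved that two-round
feasibility is NP-complete under strong loop freedom, even if a safe
three-round schedule is part of the input. His instances have optimum two
or three, and their degrees and numbers of leaves are unbounded. He names
bounded degree and relaxed loop freedom as cases that his theorem does not
cover. We widen the gap as far as the depth allows, and we settle both of
these cases.

Write $\OPT$ for the least number of rounds in a strongly loop-free schedule.

\begin{theorem}\label{thm:gap}
For every fixed $h\ge3$, it is NP-hard to distinguish $\OPT=2$ from
$\OPT=h$ on instances whose old tree has depth at most $h$. The same holds
with the depth bound on the new tree instead.
\end{theorem}

The case $h=3$ already implies Foerster's theorem, since the levels supply
the three-round schedule. In general, it is NP-hard to save even one of the
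$h$ rounds when all but two of them are unnecessary.

Our second theorem locates the point at which two rounds become hard. For
fixed $p,h\ge1$, let $\Lf_p$ be the family of routing trees with at most
$p$ leaves, and let $\Dp_h$ be the family of those with depth at most $h$.

\begin{theorem}\label{thm:class}
Restrict each of the two trees to one of the families $\Lf_p$ or $\Dp_h$,
and consider the problem of deciding whether two rounds suffice.
\begin{enumerate}[label=(\alph*)]
\item Under strong loop freedom, the problem is in $\mathrm P$ if one family
is $\Lf_1$, $\Dp_1$ or $\Dp_2$, if both are $\Lf_2$, or if both are $\Dp_3$.
It is NP-complete for every other pair.
\item If at least one family is of the form $\Lf_p$, the same classification
holds under relaxed loop freedom with one ingress.
\item All these hardness results hold when a strongly loop-free three-round
schedule is supplied. For the pair $(\Lf_2,\Lf_3)$, the network may in
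addition be required to have maximum degree three.
\end{enumerate}
\end{theorem}

Table~\ref{tab:class} displays the classification. Two rounds are easy when
the trees have four leaves in total, and hard when they have five.

\begin{table}[htbp]
\centering
\caption{Two-round feasibility, by old tree (rows) and new tree (columns).
NPC stands for NP-complete. Starred entries concern strong loop freedom only;
the others hold for both variants.}
\label{tab:class}
\medskip
\begin{tabular}{@{}lccccc@{}}
\toprule
 & $\Lf_1,\Dp_1,\Dp_2$ & $\Lf_2$ & $\Lf_p,\ p\ge3$ & $\Dp_3$ & $\Dp_h,\ h\ge4$\\
\midrule
$\Lf_1,\Dp_1,\Dp_2$ & P & P & P & P & P\\
$\Lf_2$ & P & P & NPC & NPC & NPC\\
$\Lf_p,\ p\ge3$ & P & NPC & NPC & NPC & NPC\\
$\Dp_3$ & P & NPC & NPC & P$^*$ & NPC$^*$\\
$\Dp_h,\ h\ge4$ & P & NPC & NPC & NPC$^*$ & NPC$^*$\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:gap} proves
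Theorem~\ref{thm:gap}. Sections~\ref{sec:hard} and~\ref{sec:easy} prove the
two halves of Theorem~\ref{thm:class}. Section~\ref{sec:cons} draws
consequences and discusses related work.

\section{Model and Safety Test}\label{sec:model}

The model is that of~\cite{Foerster26,FoersterW16}.

\paragraph{Routing trees.}
An instance has a finite router set $V$, a destination $d\in V$, and old and
new successor functions $f_0,f_1:U\to V$, where
$U=V\setminus\{d\}\ne\varnothing$. The edges $(v,f_i(v))$ form a spanning
tree $T_i$ directed toward $d$. Edges of $T_0$ are \emph{old} and edges of
$T_1$ are \emph{new}. We allow $f_0(v)=f_1(v)$ and then regard the two edges
as parallel. The \emph{depth} of a router in $T_i$ is the number of edges on
its path to $d$, and the depth of $T_i$ is the largest such number. A
\emph{leaf} of $T_i$ has no incoming edge in $T_i$. The \emph{network} is
the simple undirected graph underlying $T_0\cup T_1$.

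\paragraph{Asynchronous rounds.}
A schedule gives each $v\in U$ a round $r(v)\in\{1,2,\dots\}$. It has $k$
rounds if all values are at most $k$; rounds may be empty. In a \emph{state
of round $j$}, routers with $r(v)<j$ use their new edge, routers with
$r(v)>j$ use their old edge, and each router with $r(v)=j$ uses either one.
The schedule is \emph{strongly loop-free}, or \emph{safe}, if no state
contains a cycle. Given an ingress $s\in U$, it is \emph{relaxed loop-free},
or \emph{$s$-safe}, if no state contains a cycle reachable from $s$. Every
safe schedule is $s$-safe.

For $j\ge0$, let $F_j$ be the state in which exactly the routers with
$r(v)\le j$ use their new edge. The \emph{union graph} of round $j\ge1$ is
\[
 G_j=F_{j-1}\cup F_j .
\]
It has the old edges of routers with $r(v)\ge j$ and the new edges of routers
with $r(v)\le j$. The strong case of the following test
is~\cite[Lemma~2.1]{Foerster26}.

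\begin{lemma}[Union criterion]\label{lem:union}
A schedule is safe if and only if every $G_j$ is acyclic. It is $s$-safe if
and only if no $G_j$ has a cycle reachable from $s$.
\end{lemma}
\begin{proof}
The states of round $j$ are obtained by keeping one outgoing edge of $G_j$ at
each router of $U$. A simple cycle uses at most one outgoing edge per router,
and so does a simple cycle together with a shortest path from $s$ to it.
Hence either object occurs in $G_j$ exactly when it occurs in a state of
round~$j$.
\end{proof}

Both two-round problems are therefore in NP, and a supplied schedule can be
checked in polynomial time. In a two-round schedule, the routers of round~1
are \emph{early} and the others are \emph{late}. Then $G_1$ consists of
\emph{all old edges and the new edges of early routers}, and $G_2$ consists
of \emph{all new edges and the old edges of late routers}.

\paragraph{Reversal.}
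Exchanging the trees and reversing the rounds reverses the sequence of union
graphs. Every statement about $(T_0,T_1)$ thus has a counterpart for
$(T_1,T_0)$, under both safety conditions.

\paragraph{Levels and degrees.}
The next lemma is the familiar ordered update; see~\cite{FrancoisB05,MahajanW13}.

\begin{lemma}[Level schedule]\label{lem:level}
If one tree has depth at most $h$, a safe $h$-round schedule can be computed
in polynomial time.
\end{lemma}
\begin{proof}
By reversal, let this tree be $T_1$, and let $r(v)$ be the depth of $v$ in it.
In $G_j$, routers of depth below $j$ have only their new edges, so they lie on
no cycle. Every new edge of $G_j$ ends at such a router. A cycle would thus
consist of old edges, which is impossible.
\end{proof}

\begin{lemma}[Degree reduction]\label{lem:degree}
Every instance can be transformed in polynomial time into one whose network
has maximum degree at most three, without changing the number of leaves of
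either tree. Schedules carry over in both directions with the same number of
rounds, under both safety conditions.
\end{lemma}
\begin{proof}
For each router $v$ with incoming edges, split these edges into groups. The
first group has one old and one new edge, as far as they exist. Each further
edge forms a group of its own. Create one \emph{relay} per group and redirect
the group to it. Join the relays in a path that starts at the first relay and
ends at $v$, and use this path in both trees.

Every router now has at most three neighbors. In $T_i$, the first relay is a
leaf exactly when $v$ was one, and no later router of its path is a leaf.
Relays have equal old and new successors, so their rounds are irrelevant.
Contracting each relay path into its last router maps states to states, and
preserves the existence of cycles and their reachability from $s$.
\end{proof}

\paragraph{Formulas.}
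All reductions start from 3-SAT~\cite{Karp72}. The formula $\varphi$ has
$m\ge1$ clauses with three positions each, and variables $x_1,\dots,x_n$
that all appear. A literal may be repeated in a clause. An
\emph{occurrence} is a position in a clause.

\section{Hardness of Two Versus \texorpdfstring{$h$}{h} Rounds}\label{sec:gap}

\subsection{Proof Overview}

We build a subnetwork that behaves like a single router. If $\varphi$ is
satisfiable, it can change its next hop in round~1. Otherwise it cannot do so
before round $t$. Copies of this subnetwork then yield one with delay $t+1$,
at the cost of one more level in the old tree.

\paragraph{Toggles.}
A \emph{toggle} is a finite set of routers with a distinguished \emph{entry}.
Each router has an old and a new successor, which is a router of the toggle
or one of two \emph{exits} $\bot$ and $\top$. From every router, the old edges
must lead to $\bot$ and the new edges must lead to $\top$. The \emph{old depth}
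is the largest number of edges on an old path. Schedules, states and union
graphs are defined as before, with the exits as sinks. A schedule is safe if
its union graphs are acyclic. We call a toggle
\begin{itemize}
\item \emph{quick} if it has a safe two-round schedule in which $\bot$ is not
reachable from the entry in $G_2$;
\item \emph{$t$-delayed} if, under every safe schedule, the walk from the entry
ends at $\bot$ in each of the states $F_0,\dots,F_{t-1}$.
\end{itemize}
Let $H^{(1)}$ be one router with old successor $\bot$ and new successor $\top$.
It has old depth one, is quick, and is $1$-delayed.

\paragraph{Adding one round of delay.}
In the next toggle, a path from the entry to $\top$ picks a value for every
variable and then an occurrence in every clause. At each picked occurrence it
crosses a copy of the previous toggle. If the literal there is false, the old
exit of the copy leads back to an earlier router of the path. The path can
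then be completed only in a round \emph{after} that copy has changed its exit.
One more copy collects the unused new routes and is guarded in the same way.

\subsection{Construction of the Next Toggle}

Given a toggle $H$, we define a toggle $H'$ with a fresh entry $e$ and $n+m$
\emph{layers}. Each layer has an ordered list of \emph{options}. For
$\lambda\le n$, the options of layer $\lambda$ are the literals $x_\lambda$ and
$\neg x_\lambda$. The options of layer $n+i$ are the three occurrences of
clause $i$. Besides $e$, the toggle contains:
\begin{itemize}
\item a \emph{selector} $c_o$ and a \emph{gate} $g_o$ for every option $o$;
\item a copy $H_o$ of $H$ for every occurrence $o$;
\item one further copy $H_*$ of $H$.
\end{itemize}
The elements with index $o$ belong to the layer of $o$. Let $b_\lambda$ be the
first selector of layer $\lambda$, and put $b_{n+m+1}=\top$.
Table~\ref{tab:toggle} gives all rules, and Figure~\ref{fig:toggle} illustrates
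them. The table treats a copy like a router: an edge to the copy goes to its
entry, and its old and new successors take the places of its exits $\bot$
and $\top$.

\begin{table}[htbp]
\centering
\caption{The successor table of $H'$. The option $o$ lies in layer $\lambda$.}
\label{tab:toggle}
\medskip
\begin{tabular}{@{}lll@{}}
\toprule
Element & Old successor & New successor\\
\midrule
$e$ & $\bot$ & $b_1$\\
$c_o$ & $g_o$ & next selector of the layer; $H_*$ if $o$ is last\\
$g_o$, for $\lambda\le n$ & $\bot$ & $b_{\lambda+1}$\\
$g_o$, for $\lambda>n$ & $\bot$ & $H_o$\\
$H_o$, with literal $\ell$ at $o$ & $g_{\neg\ell}$ & $b_{\lambda+1}$\\
$H_*$ & $e$ & $\top$\\
\bottomrule
\end{tabular}
\end{table}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[
 rt/.style={circle,draw,minimum size=7.5mm,inner sep=0pt,font=\small},
 cp/.style={draw,fill=black!7,minimum width=9mm,minimum height=7mm,font=\small},
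 oe/.style={-{Stealth[length=1.8mm]},thick,blue!55!black},
 ne/.style={-{Stealth[length=1.8mm]},thick,dashed,orange!75!black}]
\node[rt] (e) at (0,0) {$e$};
\node[rt] (cx) at (2,0) {$c_x$};
\node[rt] (cn) at (2,-1.3) {$c_{\neg x}$};
\node[rt] (gx) at (3.8,0) {$g_x$};
\node[rt] (gn) at (3.8,-1.3) {$g_{\neg x}$};
\node (tp) at (12.2,-1.3) {$\top$};
\node[cp] (hs) at (6.2,-4) {$H_*$};
\foreach \k/\y in {1/0,2/-1.3,3/-2.6}{
 \node[rt] (c\k) at (6.2,\y) {$c_{o_\k}$};
 \node[rt] (g\k) at (8,\y) {$g_{o_\k}$};
 \node[cp] (h\k) at (9.9,\y) {$H_{o_\k}$};
 \draw[oe] (c\k)--(g\k);
 \draw[ne] (g\k)--(h\k);
 \draw[ne] (h\k)--(tp);
}
\draw[ne] (e)--(cx); \draw[ne] (cx)--(cn);
\draw[oe] (cx)--(gx); \draw[oe] (cn)--(gn);
\draw[ne] (gx)--(c1); \draw[ne] (gn)--(c1);
\draw[ne] (c1)--(c2); \draw[ne] (c2)--(c3);
\draw[ne] (c3)--(hs); \draw[ne] (cn)--(hs);
\draw[ne] (hs)-|(tp); \draw[oe] (hs)-|(e);
\draw[oe] (h1.north)--(9.9,.9)-|(gx.north);
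\end{tikzpicture}
\caption{One variable layer and one clause layer, with literal $\neg x$ at
$o_1$. Old edges are solid and new edges are dashed. Boxes are copies of $H$.
Edges to $\bot$ and the old edges of $H_{o_2}$ and $H_{o_3}$ are omitted.}
\label{fig:toggle}
\end{figure}

\paragraph{The result is a toggle.}
The entry and the gates have old depth one, and the selectors have old depth
two. The old successor of every copy has old depth one. Thus all old paths end
at $\bot$, and the old depth of $H'$ exceeds that of $H$ by one. The new path
from a selector runs through $H_*$ to $\top$. Every other new path reaches a
selector or $\top$. Finally, $n\le3m$ gives
\[
 |H'|=(3m+1)|H|+4n+6m+1\le 23m\,|H|.
\]

\subsection{From an Unsatisfiable Formula to a Longer Delay}

\begin{lemma}\label{lem:delay}
If $\varphi$ is unsatisfiable and $H$ is $t$-delayed, then $H'$ is
$(t+1)$-delayed.
\end{lemma}
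\begin{proof}
Take any safe schedule of $H'$. In $F_0$, the walk from $e$ ends at $\bot$.
Fix $j$ with $1\le j\le t$. Since $F_j$ is acyclic, the walk $\pi$ from $e$ in
$F_j$ is a simple path to an exit. Suppose that this exit is $\top$.

The schedule restricts to a safe schedule of each copy. As $j-1\le t-1$, the
state $F_{j-1}$ has a path from the entry of each copy to the old successor of
that copy. These paths and $\pi$ all lie in the acyclic graph $G_j$.
Consequently,
\begin{equation}\label{eq:order}
 \text{$\pi$ never enters a copy after visiting the old successor of that copy.}
\end{equation}
In particular, $\pi$ avoids $H_*$, whose old successor is $e$.

An edge leaving layer $\lambda$ goes to $\bot$, to $H_*$, to an earlier layer,
or to $b_{\lambda+1}$. Hence $\pi$ visits $b_1,\dots,b_{n+m+1}$ in this order,
and $b_\lambda$ is its first router in layer $\lambda$. For $\lambda\le n$, the
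router preceding $b_{\lambda+1}$ on $\pi$ is $g_{x_\lambda}$ or
$g_{\neg x_\lambda}$. Make the literal of that gate true. This defines an
assignment, and $\pi$ visits the gate of each true literal before $b_{n+1}$.

Some clause $i$ is false under this assignment. The router preceding
$b_{n+i+1}$ on $\pi$ lies in a copy $H_o$ of layer $n+i$, which $\pi$ entered
after $b_{n+1}$. The literal $\ell$ at $o$ is false, so $\pi$ had already
visited $g_{\neg\ell}$. This gate is the old successor of $H_o$, contrary
to~\eqref{eq:order}.
\end{proof}

\subsection{From a Satisfying Assignment to Two Safe Rounds}

\begin{lemma}\label{lem:quick}
If $\varphi$ is satisfiable and $H$ is quick, then $H'$ is quick.
\end{lemma}
\begin{proof}
Fix a satisfying assignment. \emph{Choose} the true literal in each variable
layer, and one occurrence of a true literal in each clause layer. Make $e$
early. A chosen option gets a late selector and an early gate. Every other
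option gets an early selector and a late gate. Each copy follows a schedule
witnessing that $H$ is quick.

Neither union graph has a cycle inside a copy. A walk from outside enters a
copy only at its entry. It may leave toward either successor in $G_1$, but only
toward the new successor in $G_2$. It therefore suffices to argue with every
copy replaced by one early router.

Order the elements as follows: $e$, the layers in increasing order, $H_*$, and
the exits. Within a layer, list the selectors in order, then the gates, then
the copies. Every edge of Table~\ref{tab:toggle} goes forward, except for the
old edges of copies. These are absent from $G_2$, which is thus acyclic. None
of them lies on a cycle of $G_1$:
\begin{enumerate}
\item If $o$ is chosen, the old successor of $H_o$ is the gate of a false
literal. That gate is late, so its only outgoing edge goes to $\bot$.
\item If $o$ is not chosen, then $g_o$ is late, and $H_o$ has no incoming edge.
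\item The copy $H_*$ is entered only from the last selector of a layer. A
selector other than the first is entered only from the preceding one. A cycle
through $H_*$ would thus use the new edges of all selectors of some layer. But
the selector of the chosen option is late.
\end{enumerate}
So the schedule is safe.

In $G_2$, only late gates have an edge to $\bot$. A gate can be entered only by
the old edge of its selector or by the old edge of a copy. The selector of a
late gate is early, and so are all copies. Late gates therefore have no
incoming edge in $G_2$, and $\bot$ is not reachable from $e$.
\end{proof}

\subsection{Completing the Two Routing Trees}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Put $H^{(t+1)}=(H^{(t)})'$, and take $H^{(h-1)}$ with entry $e$. Replace its
exit $\top$ by the destination $d$. Replace $\bot$ by a new router $y$ with old
successor $d$ and new successor $e$. All old paths lead through $y$ to $d$ and
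have at most $h$ edges. All new paths lead to $d$. The instance has at most
$(23m)^{h-2}+2$ routers and is computable in polynomial time for fixed $h$.

The new edge of $y$ and the old path from $e$ to $y$ form a cycle, so one round
is not enough. Together with Lemma~\ref{lem:level}, this gives $2\le\OPT\le h$.

If $\varphi$ is satisfiable, $H^{(h-1)}$ is quick by Lemma~\ref{lem:quick} and
induction. Use a witnessing schedule and make $y$ late. In $G_1$, the router $y$
leads only to $d$. In $G_2$, it also leads to $e$, but is not reachable from
$e$. Hence $\OPT=2$.

If $\varphi$ is unsatisfiable, $H^{(h-1)}$ is $(h-1)$-delayed by
Lemma~\ref{lem:delay} and induction. Suppose a safe schedule updates $y$ in
round $j\le h-1$. Then $F_{j-1}$ has a path from $e$ to $y$, and $F_j$ has the
edge from $y$ to $e$. They form a cycle in $G_j$, a contradiction. Hence
$\OPT=h$. Reversal moves the depth bound to the new tree.
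\end{proof}

\section{NP-Completeness for Few Leaves and Small Depth}\label{sec:hard}

\subsection{Proof Overview}

Up to reversal, every hard pair in Theorem~\ref{thm:class} contains one of
\[
 (\Lf_2,\Lf_3),\qquad(\Lf_2,\Dp_3),\qquad(\Dp_4,\Dp_3).
\]
We give a linear-size reduction for each. The first two work for both safety
conditions.

\paragraph{Encoding the choices.}
A set of occurrences is \emph{consistent} if it contains no two opposite
literals, and \emph{covering} if it meets every clause. A formula is
satisfiable exactly when some set has both properties. We take the following
encoding from Foerster~\cite{Foerster26}. Each occurrence $o$ has a
\emph{choice router} $R_o$, and $o$ is selected if $R_o$ is early. A ring in
$G_2$ rules out a clause with no selected occurrence.

Our rings pass through one more router $Y_o$ per occurrence. If $o^+$ is the
cyclically next occurrence in the clause of $o$, all three constructions contain
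\begin{equation}\label{eq:ring}
 R_o\old Y_o\new R_{o^+}.
\end{equation}
For each clause, these edges form its \emph{ring}. The ring lies in $G_2$
exactly when all choices of the clause are late.

\paragraph{Working with few paths.}
With two old leaves, there is no room for separate branches per variable. We
put the positive occurrences on one old path and the negative ones on the
other. Selecting an occurrence opens a crossing to the other path, and two
opposite crossings at one variable close a cycle. Likewise, each ring crosses
between three new paths. Auxiliary routers join the pieces without creating
further cycles.

\subsection{Two Old Leaves and Three New Leaves}\label{sec:23}

Add the clause $(x\lor\neg x\lor x)$ for every variable $x$, so that every
literal occurs. Let $m$ count the clauses after this step. Write occurrences
as $o=(i,j)$, with clause $i$ and position $j\in\{1,2,3\}$ taken modulo three.
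The routers are $s$, $d$, and $R_o,X_o,Y_o,P_o,Q_o$ for every occurrence, which
makes $15m+2$ in total.

\paragraph{The five paths.}
The \emph{block} of a literal $\ell$ is a sequence of routers. It first lists
$X_o$ for all occurrences $o$ of $\neg\ell$. It then lists the triple
$R_o,Y_o,P_o$ for each occurrence $o$ of $\ell$. Let $L^+$ be the concatenation
of the blocks of $x_1,\dots,x_n$, and $L^-$ that of the blocks of
$\neg x_1,\dots,\neg x_n$. Let $P^+$ and $P^-$ be their subsequences of
$P$-routers.

For $j\in\{1,2,3\}$, let $K^j$ be the concatenation of the groups
\[
 Y_{i,j-1},\ R_{i,j},\ X_{i,j},\ Q_{i,j}\qquad(i=1,\dots,m),
\]
and let $Q^j$ be its subsequence of $Q$-routers. The trees consist of the
following paths:
\[
\begin{array}{@{}llll@{}}
\text{old:} & s\,L^+\,d, & L^-\,Q^1\,Q^2\,Q^3\,d; &\\[3pt]
\text{new:} & s\,K^1\,d, & K^2\,d, & K^3\,P^+\,P^-\,d.
\end{array}
\]
Each router other than $d$ appears once in each line. So these are spanning
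trees with two and three leaves. They contain the edges~\eqref{eq:ring} and the
new edges $R_o\to X_o$.

\paragraph{From two $s$-safe rounds to a satisfying assignment.}
Suppose an occurrence $o$ of $x$ and an occurrence $o'$ of $\neg x$ are both
selected. The router $X_o$ precedes $R_{o'}$ on $L^-$, and $X_{o'}$ precedes
$R_o$ on $L^+$. Thus $G_1$ contains the cycle
\begin{equation}\label{eq:conflict}
 R_o\new X_o\old\cdots\old R_{o'}\new X_{o'}\old\cdots\old R_o .
\end{equation}
It is reachable from $s$ along the old path $L^+$. If clause $i$ has no selected
occurrence, its ring lies in $G_2$ and is reachable from $s$ along the new path
$K^1$. The selected occurrences of an $s$-safe schedule are therefore consistent
and covering.

\paragraph{From a satisfying assignment to two safe rounds.}
Let $p^*$ be the last router of $P^+$. It is also last on $L^+$, so its old
successor is $d$. Let $S_0$ consist of $s$, all $X$-routers, all $P$-routers
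except $p^*$, and the routers $Q_{m,1}$ and $Q_{m,2}$. The last two have new
successor $d$. For a set $C$ of occurrences, consider the two-round schedule
with early set $S_0\cup\{R_o:o\in C\}$.

\begin{lemma}\label{lem:lanes}
If $C$ is consistent, then $G_1$ is acyclic. If $C$ is covering, then $G_2$ is
acyclic.
\end{lemma}
\begin{proof}
The router $s$ has no incoming edge and lies on no cycle.

In $G_1$, the edges out of $Q$-routers follow the path $Q^1Q^2Q^3d$ or go
straight to $d$. A cycle therefore avoids the $Q$-routers, and hence the new
edges of $X$-routers. The $Y$-routers and $p^*$ are late. The new edge of any
other $P$-router goes forward on its own sequence $L^\pm$, or to $d$. So each
edge of a cycle either goes forward on $L^+$ or $L^-$, or is an edge
$R_o\to X_o$ with $o\in C$. The latter leads from the block of the literal at
$o$ to the block of its negation. No such edge lowers the variable index of the
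block. A cycle thus stays in the two blocks of one variable and crosses between
them in both directions. Then $C$ is not consistent.

In $G_2$, the edges out of $P$-routers follow the path $P^+P^-d$ or go straight
to $d$. A cycle therefore avoids the $P$-routers, and hence the old edges of
$Y$-routers. The $X$-routers, $Q_{m,1}$ and $Q_{m,2}$ are early. The old edge of
any other $Q$-router goes forward on its own sequence $K^j$, or to $d$. So each
edge of a cycle either goes forward on some $K^j$, or is an edge
$R_{i,j}\to Y_{i,j}$ with $(i,j)\notin C$. The latter leads from group $i$ of
$K^j$ to group $i$ of $K^{j+1}$. No such edge lowers the group index. A cycle
thus stays in the groups of one clause and makes all three crossings. Then $C$
is not covering.
\end{proof}

The occurrences of true literals under a satisfying assignment hence give a
safe two-round schedule. Since safe schedules are $s$-safe, the reduction is
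correct for both safety conditions.

\paragraph{Three rounds suffice.}
Update $S_0$ first, all choices second, and the rest third. The first union
graph is the graph $G_1$ of Lemma~\ref{lem:lanes} for $C=\varnothing$. The third
is its graph $G_2$ for the set of all occurrences. Both are acyclic. In the
middle union graph, the edges out of $Q$-routers follow $Q^1Q^2Q^3d$ or go to
$d$, and those out of $P$-routers follow $P^+P^-d$ or go to $d$. Each $X_o$
leads only to $Q_o$, each $Y_o$ only to $P_o$, and each $R_o$ only to $X_o$ and
$Y_o$. This graph is acyclic as well.

\subsection{Two Old Leaves and New Depth Three}\label{sec:2d}

\paragraph{Construction.}
Keep the formula, the routers $s$ and $d$, and the sequences $L^\pm$ from
Section~\ref{sec:23}. Replace the $Q$-routers by $Q_0,\dots,Q_m$. The old tree
consists of the paths
\[
 s\,L^+\,Q_0\,Q_1\cdots Q_m\,d\qquad\text{and}\qquad L^-\,Q_0 ,
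\]
and has two leaves. The new edges are listed below by the depth of their tails:
\[
\begin{array}{@{}ll@{}}
\text{depth 1:} & X_o\to d,\quad P_o\to d;\\[2pt]
\text{depth 2:} & R_o\to X_o,\quad Q_0\to X_{1,1};\\[2pt]
\text{depth 3:} & Y_o\to R_{o^+},\quad s\to Q_0,\quad Q_i\to R_{i,1}\ \ (1\le i\le m).
\end{array}
\]
Lemma~\ref{lem:level} supplies a safe three-round schedule.

\paragraph{From two $s$-safe rounds to a satisfying assignment.}
The cycle~\eqref{eq:conflict} again forces consistency. The new successor of
each $Q_i$ lies on $L^+$ or $L^-$, and the old path from there returns to $Q_i$.
An early $Q_i$ would thus lie on a cycle of $G_1$, reachable from $s$ by old
edges. So all $Q_i$ are late. Then $G_2$ contains the path
$s\to Q_0\to\dots\to Q_i\to R_{i,1}$ for every clause $i$. No ring can lie in
$G_2$, and the selected occurrences are covering.

\paragraph{From a satisfying assignment to two safe rounds.}
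Let the early routers be $s$, all $X$- and $P$-routers, and the choices of true
literals. In $G_1$, the $Q$-routers have only their old path to $d$, and the new
edges of $X$- and $P$-routers go to $d$. A cycle can use only forward edges on
$L^\pm$ and crossings $R_o\to X_o$ of selected occurrences. As in
Lemma~\ref{lem:lanes}, consistency excludes this.

In $G_2$, the $X$- and $P$-routers lead only to $d$. Both $L^+$ and $L^-$ end
with a $P$-router, so the only edge into $Q_0$ comes from $s$. For $i\ge1$, the
only edge into $Q_i$ comes from $Q_{i-1}$. Hence neither $s$ nor any $Q_i$ lies
on a cycle. The only candidates left are the rings, and each has an early choice.

\subsection{Old Depth Four and New Depth Three}\label{sec:43}

This reduction concerns strong loop freedom. We first apply the standard
reduction of occurrences~\cite{Tovey84}. Replace the $k$ occurrences of a
variable by fresh variables $z_1,\dots,z_k$, and add the clauses
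$(\neg z_i\lor z_{i+1})$ with indices modulo $k$. This preserves satisfiability.
Each variable now occurs three times and with both signs. After flipping signs
where needed, each variable $x$ has two positive occurrences $o_1,o_2$ and one
negative occurrence $o_3$. Clauses have two or three positions.

\paragraph{Construction.}
Besides $d$ and the routers $R_o,Y_o$, each variable $x$ has two \emph{blockers}
$B_x,B_{\neg x}$, which play the same role as in~\cite{Foerster26}. It also has
routers $Z_x,J_x,J'_x$ and four \emph{links} $\lk v$, one for each
$v\in\{B_x,B_{\neg x},R_{o_1},R_{o_3}\}$. Table~\ref{tab:43} gives the rules and
the resulting depths. Lemma~\ref{lem:level} supplies a safe three-round schedule.

\begin{table}[htbp]
\centering
\caption{The successor table for depths four and three.}
\label{tab:43}
\medskip
\begin{tabular}{@{}lllcc@{}}
\toprule
Router & Old successor & New successor & Old depth & New depth\\
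\midrule
$R_o$, with literal $\ell$ at $o$ & $Y_o$ & $\lk{B_\ell}$ & 2 & 2\\
$Y_o$ & $d$ & $R_{o^+}$ & 1 & 3\\
$B_{\neg x}$ & $B_x$ & $\lk{R_{o_3}}$ & 3 & 2\\
$B_x$ & $Z_x$ & $J_x$ & 2 & 3\\
$Z_x$ & $d$ & $B_{\neg x}$ & 1 & 3\\
$J_x$ & $J'_x$ & $\lk{R_{o_1}}$ & 4 & 2\\
$J'_x$ & $R_{o_2}$ & $J_x$ & 3 & 3\\
$\lk v$ & $v$ & $d$ & 3 or 4 & 1\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{From two safe rounds to a satisfying assignment.}
The rings make the selected occurrences covering. Moreover, $G_2$ contains
neither of the cycles
\[
 J_x\old J'_x\new J_x,\qquad B_{\neg x}\old B_x\old Z_x\new B_{\neg x}.
\]
So $J_x$ and at least one blocker of $x$ are early. Next, $G_1$ contains none of
the cycles
\begin{align*}
 &B_x\new J_x\new\lk{R_{o_1}}\old R_{o_1}\new\lk{B_x}\old B_x,\\
 &B_x\new J_x\old J'_x\old R_{o_2}\new\lk{B_x}\old B_x,\\
 &B_{\neg x}\new\lk{R_{o_3}}\old R_{o_3}\new\lk{B_{\neg x}}\old B_{\neg x}.
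\end{align*}
If $B_x$ is early, then $R_{o_1}$ and $R_{o_2}$ are late. If $B_{\neg x}$ is
early, then $R_{o_3}$ is late. The selected occurrences are thus consistent.

\paragraph{From a satisfying assignment to two safe rounds.}
Let the early routers be the links, the routers $J_x$, the choices of true
literals, and the blockers of false literals.

In $G_1$, the $Y$- and $Z$-routers lead only to $d$. List the other routers of
a variable $x$ as follows:
\[
\begin{array}{@{}ll@{}}
x\text{ true:} & B_x,\ R_{o_3},\ \lk{B_x},\ \lk{R_{o_3}},\ R_{o_1},\ R_{o_2},\
 B_{\neg x},\ \lk{B_{\neg x}},\ \lk{R_{o_1}},\ J'_x,\ J_x;\\[3pt]
x\text{ false:} & R_{o_1},\ R_{o_2},\ \lk{R_{o_1}},\ J'_x,\ J_x,\ B_x,\ \lk{B_x},\
 B_{\neg x},\ \lk{B_{\neg x}},\ R_{o_3},\ \lk{R_{o_3}}.
\end{array}
\]
By Table~\ref{tab:43}, each edge of $G_1$ out of a listed router goes to an
earlier router of the same list, to a $Y$- or $Z$-router, or to $d$. Hence $G_1$
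is acyclic.

In $G_2$, links lead only to $d$, each $J_x$ leads only to a link, and $J'_x$ has
no incoming edge. Among the other routers, the only possible cycles are the
rings and the triangles $B_{\neg x},B_x,Z_x$. Every ring has an early choice and
every triangle has an early blocker. Hence $G_2$ is acyclic.

\section{Polynomial Cases of Two Rounds}\label{sec:easy}

If one tree has depth at most two, the answer is always yes by
Lemma~\ref{lem:level}. Two arguments cover the remaining cases.

\subsection{One Leaf, or Two Leaves in Each Tree}\label{sec:few}

For $i\in\{0,1\}$ and $A\subseteq U$, let $T_i+A$ be $T_i$ together with the edges
$(v,f_{1-i}(v))$ for $v\in A$. An early set $S$ gives $G_1=T_0+S$ and
$G_2=T_1+(U\setminus S)$.

Call a nonempty set $W\subseteq V$ \emph{$i$-closed} if no edge of $T_i$ leaves
it. For such a set, call $A$ \emph{$(i,W)$-good} if $T_i+A$ has no edge leaving
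$W$ and no cycle in $W$. By Lemma~\ref{lem:union}, the schedule with early set $S$
is $s$-safe exactly when there are $i$-closed sets $W_i\ni s$ such that
\begin{equation}\label{eq:good}
 S\text{ is $(0,W_0)$-good}\qquad\text{and}\qquad
 U\setminus S\text{ is $(1,W_1)$-good}.
\end{equation}
For necessity, take the sets reachable from $s$ in $G_1$ and $G_2$. The schedule
is safe exactly when~\eqref{eq:good} holds with $W_0=W_1=V$.

If $T_i$ has at most $p$ leaves, an $i$-closed set is determined by its first
router on each path from a leaf to $d$. There are thus at most $|V|^p$ candidates
for $W_i$. For strong loop freedom, we use only the candidate $V$.

\begin{lemma}\label{lem:short}
Let $T_i$ have at most $p$ leaves, and let $W$ be $i$-closed. A set $A$ is
$(i,W)$-good if and only if all its subsets of size at most $p$ are.
\end{lemma}
\begin{proof}
Subsets of good sets are good. Suppose that $A$ is not good. If an edge leaves
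$W$, its tail lies in $A$ and forms a singleton that is not good. Otherwise, take
a nonempty closed walk in $W$ with the fewest added edges, that is, edges outside
$T_i$. Let $u_1,\dots,u_k$ be the heads of these edges in cyclic order.

Suppose $k>p$. Then there are indices $a\ne b$ such that $u_a$ and $u_b$ lie on one
path from a leaf to $d$. Say $u_b$ is reachable from $u_a$ in $T_i$, possibly by
the empty path. Follow the closed walk from position $b$ to position $a$, and
return to $u_b$ along $T_i$. This closed walk stays in $W$. It keeps the $a$th
added edge and drops the $b$th, contrary to minimality. So $k\le p$, and the tails
of the $k$ added edges form a subset of $A$ that is not good.
\end{proof}

\paragraph{One leaf.}
By reversal, let $T_0$ have one leaf. For each candidate $W_0$,
Lemma~\ref{lem:short} shows that the routers with good singletons form a good set
containing all others. Enlarging $S$ only removes edges from $G_2$. It therefore
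suffices to test this one early set for each $W_0$.

\paragraph{Two leaves in each tree.}
Fix candidates $W_0$ and $W_1$, and give each router a Boolean variable stating
that it is early. For each set of at most two routers that is not $(0,W_0)$-good,
require a late member. For each such set that is not $(1,W_1)$-good, require an
early member. By Lemma~\ref{lem:short}, these clauses express~\eqref{eq:good}. They
form a 2-SAT instance, which is solvable in polynomial time~\cite{AspvallPT79}.
There are at most $|V|^4$ pairs of candidates.

\subsection{Depth Three in Each Tree}\label{sec:33}

Let both trees have depth at most three, and consider strong loop freedom. Call a
router \emph{central} if it has depth two in both trees. A \emph{first orbit} is a
cycle of the map $v\mapsto f_0(f_1(v))$ that consists of central routers. A
\emph{second orbit} is such a cycle of $v\mapsto f_1(f_0(v))$. Orbits of the same
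kind are disjoint.

\begin{lemma}\label{lem:orbits}
A safe two-round schedule exists if and only if one can pick a member of every
first orbit and of every second orbit, with no router picked twice.
\end{lemma}
\begin{proof}
A first orbit with only early members gives a closed walk in $G_1$. A second orbit
with only late members gives one in $G_2$. Given a safe schedule, pick a late member
of each first orbit and an early member of each second orbit. These routers are
distinct.

Conversely, make the picked members of first orbits late and those of second orbits
early. A router is also made early if its old depth exceeds its new depth, and late
if its new depth exceeds its old depth. Assign all other routers arbitrarily.

Suppose $G_1$ has a cycle. A router of old depth one is late or has new depth one.
In both cases it leads only to $d$, so it is not on the cycle. The cycle has an old
edge, because $T_1$ is acyclic. The head $v$ of any old edge on the cycle has old
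depth at most two, and hence exactly two. The cycle cannot continue along the old
edge of $v$, whose head has old depth one. So $v$ is early, and its new depth is at
least two. With new depth three it would be late. Thus $v$ is central.

The next router $f_1(v)$ has new depth one, so the cycle continues along its old
edge to $f_0(f_1(v))$. Repeating the argument yields a first orbit with only early
members, a contradiction. The assignment rule is symmetric under reversal, so $G_2$
is acyclic too.
\end{proof}

The condition of Lemma~\ref{lem:orbits} asks for a bipartite matching that covers
all orbits. It can be tested in polynomial time.

\begin{proof}[Proof of Theorem~\ref{thm:class}]
The polynomial cases follow from Lemma~\ref{lem:level} and
Sections~\ref{sec:few} and~\ref{sec:33}. Only the last of these is limited to strong
loop freedom. In every other pair, each family contains $\Lf_2$ or $\Dp_3$. Up to
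reversal, a pair of leaf bounds then contains $(\Lf_2,\Lf_3)$, a mixed pair contains
$(\Lf_2,\Dp_3)$, and a pair of depth bounds contains $(\Dp_4,\Dp_3)$.
Sections~\ref{sec:23}, \ref{sec:2d} and~\ref{sec:43} prove hardness for these pairs,
the first two under both safety conditions. Each provides a safe three-round
schedule. Lemma~\ref{lem:degree}, applied to the first construction, gives the degree
bound. Membership in NP follows from Lemma~\ref{lem:union}.
\end{proof}

\section{Consequences and Related Work}\label{sec:cons}

\paragraph{The approximation threshold at each depth.}
Foerster's gap excludes approximation factors below $3/2$~\cite{Foerster26}.
Theorem~\ref{thm:gap} determines the best factor for every fixed depth $h\ge3$.

\begin{corollary}\label{cor:approx}
Fix $h\ge3$, and consider instances in which one tree has depth at most $h$. A safe
schedule with at most $(h/2)\cdot\OPT$ rounds can be computed in polynomial time.
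Unless $\mathrm P=\mathrm{NP}$, no smaller factor is attainable.
\end{corollary}
\begin{proof}
If $T_0\cup T_1$ is acyclic, one round is safe. Otherwise $\OPT\ge2$, and the level
schedule attains the factor. An algorithm with a smaller factor would use fewer than
$h$ rounds whenever $\OPT=2$. It would thus separate the two cases of
Theorem~\ref{thm:gap}.
\end{proof}

\paragraph{The degree threshold.}
The bound on the degree in Theorem~\ref{thm:class} is also tight.

\begin{corollary}\label{cor:degree}
Under both safety conditions, two-round feasibility is polynomial on networks of
maximum degree two and NP-complete on networks of maximum degree three. Under strong
loop freedom, distinguishing $\OPT=2$ from $\OPT=h$ is NP-hard on networks of maximum
degree three, for every fixed $h\ge3$ and with no bound on the depth.
\end{corollary}
\begin{proof}
A spanning tree of maximum degree two is an undirected path. It has at most two leaves
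when directed toward $d$, so Section~\ref{sec:few} applies. The hardness claims follow
from Theorem~\ref{thm:class}(c), and from Theorem~\ref{thm:gap} with
Lemma~\ref{lem:degree}.
\end{proof}

\paragraph{Paths and general trees.}
The closest work is Foerster's reduction~\cite{Foerster26}. Its old tree has $2n+1$
leaves and depth $4m+1$, and its new tree has depth four. The union criterion, the
selection of occurrences by early routers, the clause rings and the blockers come from
that paper. On the algorithmic side, the one-leaf case extends the two-round test for
path pairs~\cite{FoersterLMS18,LudwigMS15}. Those papers also use reversal, and they
introduced relaxed loop freedom. Other update models are surveyed
in~\cite{FoersterSV19}.

\paragraph{Few leaves in a single round.}
Amiri, Ludwig, Marcinkowski, and Schmid~\cite{AmiriLMS16} maximize the number of routers
updated in one round. For a current tree with two leaves, they reduce safety to pairs of
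crossing edges and obtain a polynomial-time algorithm. Lemma~\ref{lem:short} extends this
observation to $p$ leaves, and the cycle~\eqref{eq:conflict} is such a crossing pair.
Their hardness proof also treats relaxed loop freedom by making the relevant cycles
reachable from the source. In our problem, one set of routers must satisfy the crossing
constraints of both trees.

\paragraph{Ordered updates.}
Updating routers in the order given by a routing tree is the principle behind the
mechanism of Francois and Bonaventure~\cite{FrancoisB05}. Mahajan and
Wattenhofer~\cite{MahajanW13} remove unnecessary dependencies from this order. Such
refinements help on individual instances. By Theorem~\ref{thm:gap}, no polynomial-time
scheduler guarantees $h-1$ strongly loop-free rounds on all depth-$h$ instances with
optimum two, for any fixed $h\ge3$, unless $\mathrm P=\mathrm{NP}$.

\paragraph{Forbidden pairs.}
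Encoding a formula by a layered path that must avoid conflicting vertices goes back to
Gabow, Maheshwari, and Osterweil~\cite{GabowMO76}. The layers of our toggle follow that
idea. Here a conflicting pair does not forbid a path, but postpones it by a round. The
recursion in Section~\ref{sec:gap} adds up these delays.

\paragraph{Limitations.}
Theorem~\ref{thm:gap} concerns strong loop freedom, and its reduction is polynomial only
for fixed $h$. Its trees have many leaves; with five leaves we prove only the gap between
two and three rounds. Under relaxed loop freedom, we do not classify the starred entries
of Table~\ref{tab:class}. None of our reductions is claimed to produce planar networks.

\end{document}
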